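# Depth Limits of Implicit Sparse Perturbation in Sharpness-Aware Minimization on Gated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse SAM (SSAM) applies its mask either explicitly, to the finished gradient, or implicitly, inside the backward pass. Its authors obtain a speedup from the implicit form but analyze only the explicit one. We study the implicit form on deep networks with independent gates.

For Gaussian weights, sign gates and width tending to infinity, we find the exact exponential rate at which the best sparse backward pass, chosen before the sample, loses alignment with the gradient. The result covers structured, $N{:}M$ and unstructured patterns. Constant alignment through $k$ layers requires sparsity $O(k^{-1/3})$.

We then construct a many-head regression problem of depth $D$ and analyze it for a small radius and a much smaller step size. Explicit SSAM with Fisher masks approaches a flattest minimizer. Implicit SSAM of density $p=N/M$ approaches a minimizer at least $p^{-(D-1)/2}/D$ times sharper, under every mask rule that does not see the current sample. Changing the retained values only trades this bias for time. At bounded sharpness, the fastest sparse scheme needs time $p^{-D/2}$, up to polynomial factors, to halve an imbalance between the first two layers.

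## 1 Introduction

Sharpness-aware minimization (SAM) [2] seeks flat minima by evaluating each gradient at perturbed weights. Computing the perturbation costs an extra forward and backward pass. Mi *et al.* [1] propose to sparsify it with a binary mask, and they compare two positions for the mask.

An *explicit* mask deletes coordinates of the gradient, so the error signal must still cross dense layers. An *implicit* mask sparsifies that crossing itself. The measured acceleration in [1] uses the implicit form. The convergence theorem in [1] treats the explicit form and uses only the size of the perturbation error. This leaves a question:

> *Can a well-chosen implicit mask do the work of an explicit one in a deep network?*

We answer it negatively for networks with independent gates. Our bounds allow the mask to depend on all weights and on the whole training history. The contribution has three parts.

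- **Exact depth exponents.** For wide Gaussian networks with sign gates, we determine the optimal decay rate of gradient alignment for each mask pattern of [1] (Theorem 1). Exponential decay persists for on/off gates. It also persists for backward passes that choose adaptively which weights to read (Theorem 2).
- **An exponential separation in flatness.** We give a many-head problem on which, in a small-step limit, implicit SSAM leaves a flattest minimizer for an exponentially sharper one. Explicit SSAM with Fisher masks approaches the flattest one (Theorem 3).
- **The cost of a repair.** On the same problem we allow arbitrary sparse feedback matrices and coordinatewise rescaling. At bounded sharpness they need exponential time to rebalance the first layers, and we match the exponent (Theorem 4).

## 2 Related Work

**SAM and flat minima.** Wen *et al.* [3] describe SAM as a slow flow along a manifold of minimizers. Gradient flow conserves the imbalance between a neuron's incoming and outgoing weights [4], and Li *et al.* [5] show that SAM reduces such imbalances in scale-invariant problems. We use both ideas. Haas *et al.* [6] show that standard SAM effectively perturbs only the last layer as the width grows. Our effect comes from depth and occurs at fixed width. The convergence analyses of fixed-radius SAM [7] and of layer-sparse SAM [8] do not address masks on the feedback weights.

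**Approximate backpropagation.** Sun *et al.* [9] keep the largest coordinates of the error signal. Chmiel *et al.* [10] find minimum-variance unbiased $N{:}M$ masks for a single tensor. Two works are closest to our alignment bounds. Oktay *et al.* [11] observe that random path sampling has variance exponential in depth. Bakong *et al.* [12] derive a variance recursion and unbiased sketches that are optimal node by node. These results concern particular samplers or local unbiased choices. Our bounds also cover biased feedback optimized jointly over all layers. Koyuncu [13] studies how the error of forward magnitude pruning compounds with depth.

**Paths and gates.** The path expansion of a derivative is due to Bauer [14]. Treating gates as independent of the weights is a standard model [15], [16]. Patil and Dovrolis [17] show that maximizing path weight favors narrow subnetworks, a phenomenon that reappears in Theorem 1. The envelope argument behind our threshold has analogues in random graphs [18] and in quantized matrix multiplication [19].

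## 3 Rethinking the Implicit Mask

### 3.1 Preliminary

The network has weights $w=(W_1,\dots,W_D)$, with $W_\ell\in\mathbb R^{n\times n}$ and $D\ge2$. Its input $x=(x_0,\dots,x_D)$ supplies one gate for each neuron. With $X_\ell=\operatorname{diag}(x_\ell)$, set

$$a_0=x_0,\qquad a_\ell=X_\ell W_\ell a_{\ell-1},\qquad h(w,x)=n^{-1/2}\mathbf 1^\top a_D .$$

Backpropagation computes $g_\ell=\nabla_{W_\ell}h$ by

$$\delta_D=x_D/\sqrt n,\qquad \delta_{\ell-1}=X_{\ell-1}W_\ell^\top\delta_\ell,\qquad g_\ell=\delta_\ell a_{\ell-1}^\top. \tag{1}$$

A *sparse backward pass* replaces $W_\ell$ in (1) by a sparse *feedback matrix* $B_\ell$ and leaves the activations unchanged. We write $\tilde\delta_\ell$ and $\tilde g_\ell$ for its outputs. The implicit mask drawn in Fig. 2(b) of [1] is the case $B_\ell=W_\ell\odot m_\ell$. The explicit mask instead gives $\tilde g=m\odot g$.

Let $p\in(0,1)$ be the density and $s=1-p$ the sparsity. We consider three patterns.

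- A *structured* matrix has at most $pn$ nonzero rows.
- An *$N{:}M$* matrix is supported on a mask that keeps $N$ entries in each block of $M$ consecutive entries of each column. Here $M$ divides $n$ and $p=N/M$.
- An *unstructured* matrix has at most $pn^2$ nonzero entries.

On bounded sets of weights, gates can be realized by ordinary activations with frozen skip connections from the input. For $|z|<R$, we have $xz=|z+Rx|-R$ when $x=\pm1$, and $xz=\operatorname{ReLU}(z+R(2x-1))-Rx$ when $x\in\{0,1\}$.

### 3.2 Rethinking the backward pass

**What does an implicit mask remove?** Each gradient coordinate is a sum over paths. An explicit mask keeps or deletes the whole sum. An implicit mask deletes a path whenever any of its later edges is masked. Centered gates make distinct paths orthogonal, so the surviving paths cannot compensate for the deleted ones.

**Why does this affect flatness?** SAM moves scale between layers until they contribute equally to the increase in loss. An implicit mask discounts a layer's contribution once for each layer above it. The discounted contributions therefore balance only when the early layers are exponentially sharper than the late ones.

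## 4 Methodology

We first bound the quality of the perturbation. We then construct the separating problem and analyze training on it. All proofs are in the Supplementary Materials.

### 4.1 Alignment under different patterns

Define the *alignment* at layer $\ell$ by

$$\alpha_\ell=\frac{(\mathbb E_x\langle g_\ell,\tilde g_\ell\rangle)^2}{\mathbb E_x\|g_\ell\|^2\;\mathbb E_x\|\tilde g_\ell\|^2},$$

with $0/0=0$. Let $\alpha_\ell^*$ be its supremum over all feedback matrices of a given pattern. Their supports and values may depend on every weight, but not on $x$.

**Assumption 1 (Independent gates).** All gates are independent, and $x_0,x_D$ consist of uniform signs. The other gates share a law with second moment $1$ and variance $\tau\in(0,1]$.

Uniform signs have $\tau=1$. On/off gates, uniform on $\{0,\sqrt2\}$, have $\tau=1/2$.

**Assumption 2 (Gaussian weights).** The weights are i.i.d. $\mathcal N(0,1/n)$ and independent of the gates.

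For a standard Gaussian $\xi$, define $y_q$ by $\Pr(|\xi|>y_q)=q$, and put

$$\gamma(q)=\mathbb E\big[\xi^2\,\mathbf 1\{|\xi|>y_q\}\big].$$

Let $p_*\approx0.2055$ be the unique maximizer of $\gamma(q)^2/q$. Define $\theta$ and $b$ by the following table, in which the $\xi_i$ are independent standard Gaussians.

| Pattern | $\theta$ | $b$ |
|---|---|---|
| Structured | $p$ | $1$ |
| $N{:}M$ | $\frac1M\mathbb E[\text{sum of the }N\text{ largest of }\xi_1^2,\dots,\xi_M^2]$ | $1$ |
| Unstructured, $p\ge p_*$ | $\gamma(p)$ | $1$ |
| Unstructured, $p<p_*$ | $\gamma(p_*)\sqrt{p/p_*}$ | $\sqrt{p/p_*}$ |

**Theorem 1.** *Under Assumptions 1 and 2, fix $D$, the pattern, its density and $k=D-\ell\ge1$. Let $n\to\infty$.*

*(a) If $\tau=1$, then $b\,\theta^k-o_P(1)\le\alpha^*_\ell\le\theta^k+o_P(1)$.*

*(b) For every $\tau$, the $N{:}M$ and unstructured patterns satisfy*

$$\alpha_\ell^*\le\big(1-\tau^2(1-\theta)\big)^{\lceil k/2\rceil}+o_P(1).$$

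For $2{:}4$ masks, $\theta\approx0.868$. For unstructured masks and $\tau=1$, keeping the largest weights is optimal up to about $79.4\%$ sparsity. Beyond that point, the optimal rate is attained by first discarding whole neurons. Since $1-\gamma(1-s)\sim\pi s^3/6$, constant alignment requires $s=O(k^{-1/3})$ at fixed $\tau$. Part (a) shows that this order is attained when $\tau=1$.

The text of [1] can also be read as masking the error signal itself, which amounts to skipping rows of the next matrix. The following theorem covers such masks when they are chosen from the signal, separately for each sample.

**Theorem 2.** *Assume Gaussian weights and sign gates, and let $k=D-\ell\ge1$. An algorithm knows the gates and visits $W_D,\dots,W_{\ell+1}$ in this order. It adaptively reads at most $pn^2$ entries of each matrix and has no other information about them. Then every square-integrable estimate $\tilde\delta$ that it outputs satisfies*

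$$\frac{(\mathbb E\langle\delta_\ell,\tilde\delta\rangle)^2}{\mathbb E\|\delta_\ell\|^2\,\mathbb E\|\tilde\delta\|^2}\le\gamma(p)^{\lceil k/2\rceil},$$

*where the expectations include the weights. Reading the rows with the largest signal attains $p\,\gamma(p)^{k-1}$ as $n\to\infty$.*

### 4.2 A problem that separates explicit and implicit masks

Fix a teacher $w^*$ with entries $\pm n^{-1/2}$. For sign gates $x$ and label noise $\zeta=\pm1$, let

$$f(w;x,\zeta)=\tfrac12\big(h(w,x)-h(w^*,x)-\zeta\big)^2 .$$

The training loss $f(w)$ is the average over all sign patterns. The *sharpness* is $S(w)=\operatorname{tr}\nabla^2f(w)$.

Write $e=(u\to v)$ for an edge, and call the neurons in layers $1,\dots,D-1$ hidden. For a vector $\phi$ on the hidden neurons, extended by zero to layers $0$ and $D$, put

$$w(\phi)_e=w_e^*\exp(\phi_v-\phi_u).$$

These points form a manifold $\mathcal M$ of global minimizers. The teacher is a flattest global minimizer, with $S(w^*)=nD$ (Lemma 3).

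We train $r$ heads $w^1,\dots,w^r$ on the sum of their losses. At each step every head receives an independent uniform sample $(x^j,\zeta^j)$. Let $G^j$ and $\tilde G^j$ be its residual times $g$ and $\tilde g$, respectively. The update is

$$\epsilon^j=\rho\,\tilde G^j/Z,\qquad w^j\leftarrow w^j-\eta\nabla f(w^j+\epsilon^j;x^j,\zeta^j). \tag{2}$$

For a sparse backward pass, $Z^2=\sum_j\|\tilde G^j\|^2$. For explicit SSAM, $Z^2=\sum_j\|G^j\|^2$, as in [1]. Dense SAM uses $\tilde G=G$. If $Z=0$, we set $\epsilon=0$. The heads serve only to control the fluctuations of $Z$.

### 4.3 Theoretical analysis of implicit SSAM

**Assumption 3 (Predictable masks).** Masks and feedback matrices have a fixed $N{:}M$ pattern. They are chosen before the current sample, by an arbitrary and possibly random rule. All heads start at the same $w_0\in\mathcal M$.

This includes Fisher, drop-and-regrow, magnitude and random masks that are selected between steps.

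The *slow time* of step $t$ is $\eta\rho t/\sqrt r$. Both $\eta$ and $\rho$ are constant within a run. An event holds *in the small-step limit* if its probability tends to one, uniformly over the rules considered, as $\rho\to0$ and $\eta/\rho\to0$ with everything else fixed.

Define $w^\circ\in\mathcal M$ by $W^\circ_\ell=p^{(D+1-2\ell)/4}\,W_\ell^*$.

**Theorem 3.** *Under Assumption 3, fix $n,D,w_0$ and $\varepsilon>0$. There are $T_0$ and $r_0$ such that the following holds for every $r\ge r_0$ and $T_1\ge T_0$. In the small-step limit, at all slow times in $[T_0,T_1]$:*

*(a) Under implicit SSAM with any mask rule, every head is within $\varepsilon$ of $w^\circ$.*

*(b) Under dense SAM, every head is within $\varepsilon$ of $w^*$. The same holds for explicit SSAM that keeps, in each block, the entries of largest empirical Fisher information $\mathbb E\,G_e^2$, computed on the full training set at a fixed interval.*

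*Moreover,*

$$\frac{S(w^\circ)}{S(w^*)}=\frac{\lambda_{\max}(\nabla^2f(w^\circ))}{\lambda_{\max}(\nabla^2f(w^*))}=\frac1D\sum_{\ell=1}^Dp^{\,\ell-(D+1)/2}\ \ge\ \frac{p^{-(D-1)/2}}{D}.$$

For $2{:}4$ masks the ratio is about $40$ at depth $18$ and about $9.5\times10^5$ at depth $50$. Taking $w_0=w^*$ shows that the implicit perturbation does harm: SGD run for the same number of steps stays near $w^*$, by Lemma 4.

A natural repair is to rescale the retained weights. To measure its cost, define the *imbalance* of a hidden neuron $v$ by

$$Q(w)_v=\tfrac12\Big(\sum_{e\text{ into }v}w_e^2-\sum_{e\text{ out of }v}w_e^2\Big).$$

Let $Q_1$ be its restriction to the first hidden layer. Every flattest minimizer has $Q=0$. Let $T_{1/2}$ be the first slow time at which $r^{-1}\sum_j\|Q_1(w^j)\|_1$ is at most half its initial value.

**Theorem 4.** *Under Assumption 3, let $w_0=(2W_1^*,\frac12W_2^*,W_3^*,\dots,W_D^*)$ and fix $\Gamma\ge3$. For all sufficiently large $r$, the following hold in the small-step limit.*

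*(a) Allow arbitrary $N{:}M$ feedback matrices, followed by arbitrary predictable rescaling of the coordinates of $\tilde g$. Either some head exceeds sharpness $\Gamma nD$ by time $T_{1/2}$, or*

$$T_{1/2}\ \ge\ \frac25\sqrt{\frac n{\Gamma D}}\;p^{-(D-2)/2}.$$

*(b) The feedback $B_\ell=(W_\ell\odot m_\ell)/p$, with any mask rule, achieves $T_{1/2}\le16\sqrt{nD}\;p^{-(D-1)/2}$. Dense SAM achieves $T_{1/2}\le16\sqrt{nD}$. Both keep the sharpness of every head below $3nD$ until that time.*

For fixed $p$ and $\Gamma$, the two bounds for sparse feedback differ by a factor $O(D)$. Simple rescaling therefore already has the best possible exponent.

## 5 Conclusion

On gated networks, the position of the mask can matter exponentially in the depth, and better mask selection does not close the gap.

Our results assume independent gates. The training results also use one constructed problem, many heads and a small-step limit. We make no claim about residual or normalized architectures. Nothing here contradicts the convergence rate or the experiments of [1], whose implicit runs use ResNet-18 and a one-block transformer.

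# Supplementary Materials

## A Missing Proofs

We write $A^{\circ2}$ for the entrywise square of $A$. We use the Schur test: if all row and column sums of a nonnegative matrix are at most $c$, then its spectral norm is at most $c$.

### A.1 Proof of Theorem 1

Let $J=\{\ell=\ell_0<\dots<\ell_d=D\}$ be a random set that contains each of $\ell+1,\dots,D-1$ independently with probability $\tau$. Put

$$P_i=W_{\ell_i}\cdots W_{\ell_{i-1}+1},\qquad A_i=P_i^{\circ2}.$$

Let $A_i'=A_i\odot m_{\ell_i}$ if $\ell_i=\ell_{i-1}+1$, and let $A_i'=A_i$ otherwise.

**Lemma 1.** *For any weights, all feedback matrices supported on the masks $m$ satisfy*

$$\alpha_\ell\le\frac{\mathbb E_J\,n^{-1}\mathbf 1^\top A'_d\cdots A'_1\mathbf 1}{\mathbb E_J\,n^{-1}\mathbf 1^\top A_d\cdots A_1\mathbf 1}. \tag{3}$$

*If $\tau=1$, $B=W\odot m$ and $\mathbb E\|g_\ell\|^2>0$, then equality holds.*

*Proof.* The activation $a_{\ell-1}$ is independent of $(\delta_\ell,\tilde\delta_\ell)$, so it cancels from $\alpha_\ell$.

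Write each gate strictly between layers $\ell$ and $D$ as $\mu+\sqrt\tau\,\sigma_v$. Here $\mu^2=1-\tau$, and $\sigma_v$ is centered with unit variance. Expanding (1), coordinate $v_0$ of $\delta_\ell$ equals

$$n^{-1/2}\sum_J\tau^{(d-1)/2}\mu^{k-d}\sum_{v_1,\dots,v_d}\Big(\prod_{i=1}^dP_i[v_i,v_{i-1}]\Big)\,x_{v_0}\sigma_{v_1}\cdots\sigma_{v_{d-1}}x_{v_d},$$

where $v_i$ ranges over layer $\ell_i$. For fixed $v_0$ these monomials are orthonormal. Hence the denominator of (3) is $\mathbb E\|\delta_\ell\|^2$.

The same expansion holds for $\tilde\delta_\ell$ with $B$ in place of $W$. Its coefficient vanishes whenever some $v_{i-1}$ and $v_i$ lie in adjacent layers and their edge is masked. The numerator of (3) is the squared norm of the projection of $\delta_\ell$ onto the remaining monomials. Cauchy–Schwarz gives (3). If $\tau=1$ and $B=W\odot m$, then $\tilde\delta_\ell$ is exactly this projection. ∎

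**Lemma 2.** *For a Gaussian matrix $W$ as in Assumption 2, the maximum of $\|W^{\circ2}\odot m\|_2$ over unstructured masks of density $p$ is at most $\theta+o_P(1)$.*

*Proof.* We first identify the concave envelope of $\gamma^2$. Let $\varphi$ be the Gaussian density and $y=y_q$. Then $\gamma=q+2y\varphi(y)$, $\gamma'=y^2$ and $\gamma''=-y/\varphi(y)$. Therefore

$$(\gamma^2)''=2y^2\Big(y^2-2-\frac q{y\varphi(y)}\Big).$$

The Mills ratio is decreasing, so the bracket increases from $-\infty$ to $\infty$ with $y$. As a function of $q$, $\gamma^2$ is thus first strictly convex and then strictly concave.

It follows that $q(\gamma^2)'-\gamma^2$ starts at $0$, increases, and then decreases to $-1$. Its unique positive zero is $p_*$. The concave envelope of $\gamma^2$ is linear on $[0,p_*]$ and equals $\gamma^2$ afterwards, so its value at $p$ is $\theta^2$. Its tangent at $p$ gives $\lambda\ge0$ such that

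$$\gamma(q)^2\le\theta^2+2\theta\lambda(q-p)\qquad(0\le q\le1).$$

Using $a\gamma\le\theta a^2/2+\gamma^2/(2\theta)$, we obtain for all $a\ge0$

$$\mathbb E(a\xi^2-\lambda)_+=\max_q\,\big(a\gamma(q)-\lambda q\big)\le\tfrac\theta2(a^2+1)-\lambda p. \tag{4}$$

Now fix $R$ and put $Y_{ij}=\min(nW_{ij}^2,R)$. By the Schur test and concentration of row and column sums, this truncation changes every masked norm by at most $\mathbb E(\xi^2-R)_++o_P(1)$.

For nonnegative unit vectors $u,v$, let $a_{ij}=nu_iv_j$. Every admissible mask satisfies

$$\frac1n\sum_{i,j}u_iv_jY_{ij}m_{ij}\le\lambda p+F(u,v),\qquad F(u,v)=\frac1{n^2}\sum_{i,j}(a_{ij}Y_{ij}-\lambda)_+ .$$

Since $n^{-2}\sum a_{ij}^2=1$, inequality (4) gives $\mathbb EF\le\theta-\lambda p$. The summands of $F$ are independent and lie in $[0,Ru_iv_j/n]$. By Hoeffding's inequality,

$$\Pr(F>\mathbb EF+\varepsilon)\le\exp(-2\varepsilon^2n^2/R^2).$$

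Finally, $F$ is $R$-Lipschitz in each argument. A union bound over a net of size $e^{O(n)}$ gives $\sup F\le\theta-\lambda p+o_P(1)$. Letting $R\to\infty$ finishes the proof. ∎

*Proof of Theorem 1.* Each row or column sum of $A_i$ is distributed as a product of at most $k$ independent variables $\chi_n^2/n$. All these sums are therefore $1+o_P(1)$, uniformly. So the denominator of (3) tends to $1$, and each $A_i$ has $\ell_1$ and $\ell_2$ operator norm at most $1+o_P(1)$.

*Upper bounds.* For $N{:}M$ masks, every column sum of $W^{\circ2}\odot m$ is maximized by keeping the largest entries in each block. These maximal sums are $\theta+o_P(1)$ uniformly, by Bernstein's inequality. This bounds the $\ell_1$ operator norm. For unstructured masks, Lemma 2 bounds the $\ell_2$ operator norm.

In either norm, $n^{-1}\mathbf 1^\top A\mathbf 1\le\|A\|$. Hence

$$\alpha_\ell^*\le\mathbb E_J\,\theta^{\nu(J)}+o_P(1),$$

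where $\nu(J)$ counts the pairs of adjacent layers in $J$. If $\tau=1$, then $\nu(J)=k$. In general, $\{\ell,\dots,D\}$ contains $\lceil k/2\rceil$ disjoint adjacent pairs. They lie in $J$ independently, each with probability at least $\tau^2$. This proves (b).

*Structured masks, $\tau=1$.* Put $E=W^{\circ2}-\mathbf 1\mathbf 1^\top/n$. Its entries are independent and centered, so $\mathbb E\operatorname{tr}(EE^\top)^2=O(1/n)$ and $\|E\|_2=o_P(1)$. Uniformly over row masks, the right side of (3) is then the product of the $k$ row densities plus $o_P(1)$. This gives both bounds.

*Remaining lower bounds, $\tau=1$.* We use the equality case of Lemma 1. The $N{:}M$ magnitude mask has column sums $\theta+o_P(1)$, which gives $\theta^k$.

For unstructured masks, fix $q<\max(p,p_*)$ and select $\lfloor bn\rfloor$ neurons in each layer. Between selected neurons, keep the entries with $\sqrt n\,|W_{ij}|>y_q$. Since $b^2q<p$, this mask is admissible with probability tending to one. Its selected columns have sums $b\gamma(q)+o_P(1)$, so its alignment tends to $b\,(b\gamma(q))^k$. Let $q$ increase to $\max(p,p_*)$. ∎

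### A.2 Proof of Theorem 2

Let $\mathcal F_i$ be the algorithm's information after it finishes $W_D,\dots,W_{i+1}$, including its random seed. Let $\hat\delta_i$ be the result of (1) with all unread entries set to zero.

Given $\mathcal F_i$, the unread entries remain independent centered Gaussians. By multilinearity, $\hat\delta_i=\mathbb E[\delta_i\mid\mathcal F_i]$. Put $V_i=\mathbb E\|\hat\delta_i\|^2$. Since $\mathbb E\|\delta_\ell\|^2=1$, Cauchy–Schwarz bounds the ratio in the theorem by $V_\ell$, with equality for $\tilde\delta=\hat\delta_\ell$.

Reading an entry in row $v$ of $W_i$ adds a martingale increment of variance $\hat\delta_{i,v}^2/n$ to the running value of $\hat\delta_{i-1}$. Let $q_v$ be the expected fraction of that row which is read, given $\mathcal F_i$. Then

$$V_{i-1}=\mathbb E\sum_vq_v\hat\delta_{i,v}^2,\qquad 0\le q_v\le1,\qquad\sum_vq_v\le pn .$$

In particular, $V_D=1$ and $V_{D-1}\le p\le\gamma(p)$.

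For $i<D$, put $z=X_iW_{i+1}^\top\hat\delta_{i+1}$, so that $\hat\delta_i=\mathbb E[z\mid\mathcal F_i]$. We can write $z_v=\|\hat\delta_{i+1}\|\,\xi_v/\sqrt n$, where the $\xi_v$ are standard Gaussians independent of $\mathcal F_{i+1}$. Pointwise,

$$\sum_vq_v\xi_v^2\le pn\,y_p^2+\sum_v(\xi_v^2-y_p^2)_+ ,$$

and the right side has mean $n\gamma(p)$. Conditional Jensen's inequality now gives

$$V_{i-1}\le\mathbb E\sum_vq_vz_v^2\le\gamma(p)\,V_{i+1}.$$

Iterating proves the upper bound.

Suppose the algorithm reads the $\lfloor pn\rfloor$ rows with the largest $|\hat\delta_{i,v}|$. Then each $\hat\delta_i$ with $i<D$ is conditionally an isotropic Gaussian. The first matrix multiplies $V$ by $p+o(1)$, and each later one multiplies it by $\gamma(p)+o(1)$. ∎

### A.3 Proof of Theorem 3

For an edge $e$ of $W_\ell$, put $k(e)=D-\ell$ and $H_e=\mathbb E g_e^2$. Since $h$ is affine in each weight, $S=\sum_eH_e$. For a vector $c$ on the edges and a hidden neuron $v$, define

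$$\operatorname{div}(c)_v=\sum_{e\text{ into }v}c_e-\sum_{e\text{ out of }v}c_e .$$

Let $F=f-\frac12$ and $\Psi(\phi)=\frac14\|w(\phi)\|^2$.

**Lemma 3.**

*(i) At every global minimizer, $H_e=n^{-2}w_e^{-2}$ and $S\ge nD$. Equality holds exactly when all $|w_e|=n^{-1/2}$. If every layer of $w\in\mathcal M$ is a multiple of $W^*_\ell$, then $\lambda_{\max}(\nabla^2f)=S/n^2$.*

*(ii) The map $\nabla\Psi(\phi)=Q(w(\phi))$ is a diffeomorphism of $\mathbb R^{n(D-1)}$. Hence every $w$ determines a unique $\Pi w\in\mathcal M$ with $Q(\Pi w)=Q(w)$. The sublevel sets of $S$ on $\mathcal M$ are compact.*

*(iii) Near each compact subset of $\mathcal M$, we have $\|\nabla f\|^2\ge cF$ and $F\ge c\|w-\Pi w\|^2$ for some $c>0$.*

*(iv) On $\mathcal M$, every implicit $N{:}M$ mask satisfies*

$$\mathbb E\,\tilde G_eG_e=\mathbb E\,\tilde G_e^2=p^{k(e)}H_e .$$

*Within $o(1)$ of a compact subset of $\mathcal M$, arbitrary $N{:}M$ feedback with coordinatewise rescaling satisfies, uniformly,*

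$$|\mathbb E\,\tilde G_eG_e|\le\big(p^{k(e)/2}+o(1)\big)\big(H_e\,\mathbb E\,\tilde G_e^2\big)^{1/2}. \tag{5}$$

*Proof.* (i) For a path $\pi$ from layer $0$ to layer $D$, put $w_\pi=n^{-1/2}\prod_{e\in\pi}w_e$, and let $x_\pi$ be the product of its gates. The $x_\pi$ are orthonormal and $h=\sum_\pi w_\pi x_\pi$. Therefore

$$F=\tfrac12\sum_\pi(w_\pi-w_\pi^*)^2 .$$

At a minimizer, $w_\pi^2=n^{-(D+1)}$ for every path. With $\pi$ uniformly distributed,

$$\Delta^\top\nabla^2f\,\Delta=\mathbb E_\pi\Big(\sum_{e\in\pi}\Delta_e/w_e\Big)^2. \tag{6}$$

Each edge lies on a fraction $n^{-2}$ of the paths, which gives the formula for $H_e$. The numbers $\log(nw_e^2)$ sum to zero along every path, so their average over all edges is zero. The AM–GM inequality gives the claims about $S$.

If each layer is a multiple of $W_\ell^*$, then $\sum_{e\in\pi}w_e^{-2}=S$ for every path. Cauchy–Schwarz bounds (6) by $S\|\Delta\|^2/n^2$, with equality at $\Delta_e=1/w_e$.

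(ii) The linear map $\phi\mapsto(\phi_v-\phi_u)_e$ is injective, and the coordinates of its image sum to zero. The largest coordinate is therefore at least $c\|\phi\|$, and the smallest is at most $-c\|\phi\|$. So $\Psi$ and $S(w(\phi))$ have positive definite Hessians and grow superlinearly. The claims follow.

(iii) Suppose (6) vanishes. The sum of $\Delta_e/w_e$ along a route from layer $0$ to $v$ does not depend on the route, because two routes can be given the same continuation. Call this sum $\psi_v$. Then $\Delta_e=w_e(\psi_v-\psi_u)$, and $\psi$ vanishes on layers $0$ and $D$. Thus the kernel of the Hessian is the tangent space of $\mathcal M$.

By Taylor expansion in a tubular neighborhood, $F$ and $\|\nabla f\|^2$ are both comparable to $\operatorname{dist}(w,\mathcal M)^2$. So is $\|w-\Pi w\|^2$, because $\Pi$ is a smooth retraction onto $\mathcal M$.

(iv) On $\mathcal M$, the squared residual is $1$, and all coefficients of $g_e=\sum_{\pi\ni e}(w_\pi/w_e)x_\pi$ have equal modulus. Every neuron keeps exactly $pn$ outgoing edges. So a fraction $p^{k(e)}$ of these paths survives above $e$.

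The implicit $\tilde g_e$ is the partial sum over the surviving paths, which gives the identities. For general feedback, $\tilde g_e$ lies in the span of the surviving monomials. Near $\mathcal M$, these carry a fraction $p^{k(e)}+o(1)$ of $H_e$, and the squared residual is $1+o(1)$ on every sample. Cauchy–Schwarz gives (5). ∎

Below, $\mathbb E_t$ conditions on everything chosen before the sample of step $t$.

**Lemma 4.** *Fix $r$, $T_1$ and a compact $\mathcal K\subset\mathcal M$ containing $w_0$. Run the update in (2) with any perturbations of norm at most $\rho$, which may depend on the past and on the current samples. Stop at slow time $T_1$, or when some $\Pi w^j_t$ leaves $\mathcal K$. As $\rho\to0$ and $\eta/\rho\to0$, uniformly up to the stopping time,*

$$w_t^j-\Pi w_t^j=o_P(1),\qquad Q(w_t^j)=\hat Q_t^j+o_P(1),$$

*where*

$$\hat Q^j_t=Q(w_0)+\eta\rho\sum_{i<t}\operatorname{div}c_i^j,\qquad c_i^j=\rho^{-1}\,\mathbb E_i[\epsilon_i^j\odot G_i^j].$$

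*Proof.* Fix a small $\beta>0$, and stop also when some head has $F\ge\beta$. Steps have size $O(\eta)$. By induction and the second inequality of Lemma 3(iii), the iterates remain in the neighborhood where that lemma applies. There,

$$\mathbb E_tF(w^j_{t+1})\le(1-c\eta)F(w^j_t)+O(\eta\rho+\eta^2),\qquad|F(w^j_{t+1})-F(w^j_t)|=O(\eta).$$

For small $\rho$ and $\eta$, the drift is thus at most $-c\eta\beta/4$ whenever $F\ge\beta/2$.

Suppose $F$ reaches $\beta$, and consider its last excursion above $\beta/2$, lasting $i$ steps. The martingale part must gain at least $\beta/3+ic\eta\beta/4$ during this excursion. By Azuma's inequality, this has probability at most $\exp(-c'\beta^2/\eta)$ for each choice of endpoints. There are $O(\eta^{-4})$ choices. Since $\beta$ is arbitrary, the first claim follows.

Each sample loss is invariant under rescaling a hidden neuron. Differentiating this invariance gives $\operatorname{div}(w\odot\nabla f(w;x,\zeta))=0$ for every $w$. Applying the identity at $w+\epsilon$, we find that one step changes $Q$ by

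$$\eta\operatorname{div}\big(\epsilon\odot\nabla f(w+\epsilon;x,\zeta)\big)+O(\eta^2)=\eta\operatorname{div}(\epsilon\odot G)+O(\eta\rho^2+\eta^2).$$

Over $O(1/(\eta\rho))$ steps, the errors sum to $O(\rho+\eta/\rho)$. The martingale part has variance $O(\eta\rho)$. Doob's inequality gives the second claim. ∎

*Proof of Theorem 3.* Let $\phi^\dagger$ parametrize the target, which is $w^\circ$ in (a) and $w^*$ in (b). With $\Psi^*$ the Legendre transform of $\Psi$, define

$$V(Q)=\Psi^*(Q)-\langle\phi^\dagger,Q\rangle+\Psi(\phi^\dagger).$$

This function is smooth and strictly convex, and its minimum value $0$ is attained at the target. Its sublevel sets are therefore compact. At $Q=\nabla\Psi(\phi)$, its gradient is $\phi-\phi^\dagger$.

Put $V_0=V(Q(w_0))$ and $\mathcal K=\{w\in\mathcal M:V(Q(w))\le V_0+2\}$. The constants below do not depend on $r$, $T_1$ or the rule.

*The normalizer.* Conditionally on the past, $Z^2$ is a sum of $r$ independent bounded terms. By Lemma 3(iv) and continuity, $\bar Z^2=\mathbb E_tZ^2$ lies in $[cr,Cr]$. Chebyshev's inequality gives $\Pr_t(Z<\bar Z/2)=O(1/r)$. Outside this event,

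$$|Z^{-1}-\bar Z^{-1}|\le Cr^{-3/2}\,|Z^2-\bar Z^2|,$$

and $\mathbb E_t|Z^2-\bar Z^2|=O(\sqrt r)$. On the event itself, $|\tilde G^j_eG^j_e|/Z\le|G^j_e|\le C$. Hence

$$c^j_{t,e}=\mathbb E_t[\tilde G_e^jG_e^j]/\bar Z+O(1/r). \tag{7}$$

*The drift.* Put $\kappa_e=p^{k(e)}$ for implicit SSAM, $\kappa_e=m_e$ for explicit SSAM, and $\kappa_e=1$ for SAM. The function

$$S_\kappa(\phi)=\sum_e\kappa_eH_e(w(\phi))=\frac1n\sum_e\kappa_e\exp\big(-2(\phi_v-\phi_u)\big)$$

is convex, with gradient $-2\operatorname{div}(\kappa\odot H)$. Let $\phi$ parametrize $\Pi w^j_t$. By (7), the velocity of $\hat Q^j$ in slow time is

$$-\frac{\sqrt r}{2\bar Z}\nabla S_\kappa(\phi)+O(r^{-1/2})+o_P(1). \tag{8}$$

By convexity, $\langle\phi-\phi^\dagger,\nabla S_\kappa(\phi)\rangle\ge S_\kappa(\phi)-S_\kappa(\phi^\dagger)$. We check that this gap is positive away from the target.

- In (a), $\kappa_eH_e(w^\circ)$ is the same for all edges, so $\nabla S_\kappa(\phi^\dagger)=0$. Moreover, $S_\kappa$ is strictly convex and does not depend on the mask.
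- For explicit SSAM, the Fisher values used are $H_e+o_P(1)$. Keeping the largest in each block gives $S_\kappa(\phi)\ge pS(w(\phi))-o_P(1)$, while $S_\kappa(0)=p\,nD$. The gap is at least $p\,(S(w(\phi))-nD)-o_P(1)$, and Lemma 3(i) applies.
- For SAM, the gap is $S(w(\phi))-nD$.

*Convergence.* Choose $a\in(0,1/3]$ such that every point of $\mathcal M$ with $V\le3a$ is within $\varepsilon/2$ of the target. On the compact set $a/2\le V\le V_0+2$, the gaps above are bounded away from zero.

By (8) and Taylor expansion, there are $\beta>0$ and $r_0$ with the following property. For $r\ge r_0$, in the small-step limit, $V(\hat Q_t^j)$ decreases at rate at least $\beta$ in slow time whenever it is at least $a$. Hence at every slow time $T$ up to the stopping time,

$$V(Q(w_t^j))\le\max(V_0-\beta T,\,2a)+a\le V_0+1.$$

So no projection leaves $\mathcal K$, and (a) and (b) hold with $T_0=V_0/\beta$. The sharpness ratios follow from Lemma 3(i). ∎

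### A.4 Proof of Theorem 4

With arbitrary feedback, a few heads may dominate $Z$, and (7) can fail. The following lemma replaces it.

**Lemma 5.** *Let $(Y_j,Z_j)_{j\le r}$ be independent pairs with $Z_j\ge0$. Put $z_j=(\mathbb EZ_j^2)^{1/2}$ and $Z^2=\sum_jZ_j^2$. Suppose that $Z_j\le Cz_j$, $|Y_j|\le CZ_j$ and $\mathbb EY_j\le\beta z_j$, with $0\le\beta\le C$. Then*

$$\mathbb E\sum_jY_j/Z\le(\beta+o(1))\sqrt r\qquad(r\to\infty),$$

*where the error depends only on $r$ and $C$.*

*Proof.* Order the indices so that $z_1\ge\dots\ge z_r$, and put $q=\lceil\sqrt r\,\rceil$. The first $q$ terms contribute at most $C\sqrt q=o(\sqrt r)$. If $z_q=0$, the other terms vanish.

Otherwise, put $Z_j'=Z_jz_q/z_j$ for $j\le q$ and $Z_j'=Z_j$ for $j>q$. Let

$$v=\sum_j\mathbb EZ_j'^2=qz_q^2+\sum_{j>q}z_j^2 .$$

Since $Z'_j\le Cz_q$, the variance of $\sum_jZ_j'^2$ is at most $C^2z_q^2v\le C^2v^2/q$. Also $Z_j\ge Z_j'$. Thus $Z^2\ge(1-o(1))v$ with probability $1-o(1)$.

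The sum $\sum_{j>q}Y_j$ has mean at most $\beta\sqrt{rv}$ and variance at most $C^2v$. Its ratio to $Z$ is therefore at most $(\beta+o(1))\sqrt r$ with probability $1-o(1)$. The ratio never exceeds $C\sqrt r$, so the bound also holds in expectation. ∎

*Proof of Theorem 4(a).* Apply Lemma 4 with $\mathcal K=\{w\in\mathcal M:S\le\Gamma nD+1\}$ and with $T_1$ equal to the claimed lower bound. In the small-step limit, no projection leaves $\mathcal K$ while all heads have sharpness at most $\Gamma nD$.

Fix a step in that period and condition on the past. Let $I$ be the set of edges of $W_1$ and $W_2$, and put

$$Y_j=\sum_{e\in I}\operatorname{sign}(c^j_{t,e})\,\tilde G_e^jG_e^j,\qquad Z_j=\|\tilde G^j\| .$$

We verify the hypotheses of Lemma 5. Since $G^j$ is bounded, $|Y_j|\le CZ_j$. Each head has a fixed finite number of equally likely samples, so $Z_j\le Cz_j$ for every feedback. Finally, $k(e)\ge D-2$ on $I$, so (5) and Cauchy–Schwarz give

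$$\mathbb E_tY_j\le(\beta+o(1))z_j,\qquad\beta=p^{(D-2)/2}\sqrt{\Gamma nD}.$$

For large $r$, Lemma 5 yields $\sum_j\sum_{e\in I}|c^j_{t,e}|\le2\beta\sqrt r$. By Lemma 4, at slow time $T$,

$$\frac1r\sum_j\|Q_1(w_t^j)-Q_1(w_0)\|_1\le2\beta T+o_P(1).$$

Initially $\|Q_1(w_0)\|_1=15n/8$. Halving it requires $T\ge15n/(32\beta)-o_P(1)$. Since $15/32>2/5$, the claim follows. ∎

*Proof of Theorem 4(b).* By Lemma 3(iv), the rescaled feedback satisfies $\mathbb E\,\tilde G_eG_e=H_e$ and $\mathbb E\,\tilde G_e^2=p^{-k(e)}H_e$ on $\mathcal M$. Put $\hat S=\sum_ep^{-k(e)}H_e$ for this scheme, and $\hat S=S$ for SAM. Consider the flow on $\mathcal M$ that starts at $w_0$ and satisfies

$$\dot Q=\operatorname{div}(H)\big/\sqrt{\hat S}. \tag{9}$$

Equivalently, $\nabla^2\Psi\,\dot\phi=-\nabla_\phi S/(2\sqrt{\hat S})$. So $S$ does not increase, and $S\le S(w_0)=n(D+9/4)<3nD$ throughout.

By (7), the velocity of each $\hat Q^j$ is given by (9), with $\hat S$ averaged over the heads, up to an error $O(r^{-1/2})+o_P(1)$. On compact sets this system is Lipschitz in the maximum norm over heads, uniformly in $r$. By Lemma 4 and Gronwall's inequality, every head follows (9) within $O(r^{-1/2})+o_P(1)$ on any fixed interval.

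By symmetry, the flow has the form $W_\ell=\sqrt{u_\ell}\,W_\ell^*$ with $\prod_\ell u_\ell=1$. For any two layers, (9) gives

$$\frac d{dT}(u_\ell-u_{\ell'})=-\frac{2\,(u_\ell-u_{\ell'})}{u_\ell u_{\ell'}\sqrt{\hat S}} .$$

All differences therefore remain at most $15/4$ in modulus. Some $u_\ell$ is at most $1$, so every $u_\ell$ is below $5$. Hence $\|Q_1\|_1=\frac n2(u_1-u_2)$ decays at exponential rate at least $2/(25\sqrt{\hat S})$.

For SAM, $\hat S<3nD$. For the rescaled feedback, $\hat S<3nD\,p^{-(D-1)}$. By the stated times, the accumulated exponent is at least $32/(25\sqrt3)>\log2$. This inequality and the bound $S<3nD$ are strict, so they absorb the tracking error for large $r$. ∎
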